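# Small-loss Adaptive Regret without Smoothness Is Governed by Gaussian Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Small-loss adaptive regret bounds control the regret on each interval by the loss of the best decision on that interval. Existing bounds of this kind need smooth losses. For non-smooth losses, a horizon-free small-loss bound is known for static regret, but its dependence on the domain has been matched only on special domains. We determine that dependence on every convex domain, up to logarithmic factors in the dimension $d$. For Lipschitz convex losses with comparator loss $L$, the minimax regret is $\widetilde\Theta(\omega+\sqrt{\omega L})$, where $\omega$ is the Gaussian width of the domain. On the trace-norm ball of $n\times n$ matrices, this lowers the best known domain factor from $n$ to $\sqrt{n\log n}$. Our algorithm forces a perturbed leader and several log-concave distributions to share one mean. An adaptive version achieves the bound on every interval, plus a logarithmic term for the history, using one subgradient and one function value per round.

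## 1. Introduction

In online convex optimization (OCO), a learner picks $w_t$ from a convex set $\mathcal W\subset\mathbb R^d$ and then pays $f_t(w_t)$ for a convex function $f_t$. When the environment may change, one asks for small regret on all intervals (Hazan & Seshadhri, 2009; Daniely et al., 2015):

$$\operatorname{Regret}([r,s])=\sum_{t=r}^s f_t(w_t)-L^*_{r,s},\qquad L^*_{r,s}=\min_{u\in\mathcal W}\sum_{t=r}^s f_t(u).$$

For smooth nonnegative losses, Zhang et al. (2019) bound this quantity by roughly $\sqrt{L^*_{r,s}}$. Yang et al. (2024) extend such bounds to curved losses and also analyze their algorithms on non-smooth functions. In the latter case the guarantee reverts to the length of the interval, even if $L^*_{r,s}=0$. This raises the question of what smoothness is needed for, and what its absence costs.

Sakaue (2026) gives a partial answer for static regret. For 1-Lipschitz losses he proves the bound $O(\omega_{\psi_1}+\sqrt{\omega_{\psi_1}L^*_{1,T}})$. Here $\omega_{\psi_1}$ is the supremum of $\mathbb E\max_{u\in\mathcal W}\langle Y,u\rangle$ over centered random vectors $Y$ whose unit marginals have subexponential norm at most one. He shows that this is optimal on $\ell_p$ balls, ellipsoids, boxes and the simplex.

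We show that $\omega_{\psi_1}$ can be polynomially too large. Up to logarithmic factors, the correct quantity is the Gaussian width

$$\omega=\mathbb E\max_{u\in\mathcal W}\langle Z,u\rangle,\qquad Z\sim N(0,I_d).$$

Let $D$ be the diameter of $\mathcal W$, and put

$$q=D\sqrt d/\omega,\qquad \bar\omega=\omega\sqrt{\ln q}.\tag{1}$$

We always have $2\le q\le\sqrt{2\pi d}$. Our results are as follows.

- **Upper bound.** Multi-Scale Consensus (MSC) has regret $O(\bar\omega+\sqrt{\bar\omega L})$ when the comparator loss is at most $L$, whatever the horizon (Theorem 3.3).
- **Lower bound.** On every domain and for every $L$, any algorithm can be forced to suffer the same expression with $\omega/\ln(2d)$ in place of $\bar\omega$ (Theorem 3.4).
- **Adaptive regret.** Adaptive MSC (AMSC) has a small-loss bound on every interval without smoothness. It also keeps dimension-free bounds for smooth losses and for the worst case (Theorem 3.6).

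**Technical Challenge.** A Gaussian perturbation costs only $\omega$, but it is stable only up to a small additive error, which accumulates with the horizon. We pay for this error with log-concave distributions at finer and finer scales, whose total cost is also $O(\omega)$. For the lower bound, a large width must be turned into a hard sequence of losses on a body that may have no symmetry. We do this with a weighted entropy inequality.

*Table 1. Bounds for convex losses, omitting constants and the scales of gradients and domain. Here $\ell_s=\ln(2+L^*_{1,s})$ and $\underline\omega=\omega/\ln(2d)$.*

| Method | Loss type | Intervals | Regret |
|---|---|---|---|
| Yang et al. (2024) | smooth | all | $\sqrt{L^*_{r,s}\log L^*_{1,s}\log L^*_{r,s}}$ |
| Yang et al. (2024) | non-smooth | all | $\sqrt{(s-r)\log s\log(s-r)}$ |
| Sakaue (2026) | non-smooth | $[1,T]$ | $\omega_{\psi_1}+\sqrt{\omega_{\psi_1}L^*_{1,T}}$ |
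| AMSC (this work) | non-smooth | all | $\bar\omega+\ell_s+\sqrt{(\bar\omega+\ell_s)L^*_{r,s}}$ |
| Lower bound, every domain (this work) | non-smooth | $[1,T]$ | $\underline\omega+\sqrt{\underline\omega L^*_{1,T}}$ |

## 2. Related Work

### 2.1. Adaptive Regret

Daniely et al. (2015) run one expert on each dyadic interval and combine the experts with multiplicative weights. Zhang et al. (2019) measure these intervals in accumulated loss. Zhao et al. (2022) and Yang et al. (2024) use the loss of the combined decision for this purpose, and Xie et al. (2026) obtain gradient-variation bounds with such a schedule. Our reduction from static to adaptive regret follows this line of work. The new component is the expert-algorithm.

### 2.2. Small-loss Bounds without Smoothness

The classical analysis uses smoothness to bound squared gradients by losses (Srebro et al., 2010). Without this property, Paes Leme et al. (2022) play the centroid of a log-concave density and obtain a domain factor of $d\log T$. Abernethy et al. (2019) derive small-loss bounds from the privacy of perturbed leaders. Mayo (2026) treats linear losses on $\ell_p$ balls.

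The closest work is Sakaue (2026). It builds on the $O(\sqrt d)$ bound of Gupta et al. (2026) for inverse optimization, and works by adding and revoking quadratic regularizers. We adopt its measure of comparator loss, the sum of positive parts in (4).

### 2.3. Geometric Tools

Gaussian smoothing of the leader is studied by Abernethy et al. (2014), and Gaussian width enters objective perturbation in Talwar et al. (2014). Keeping one potential per scale is an idea from contextual search (Liu et al., 2021). We couple such potentials through a common mean. Our lower bound follows Milman & Pisier (1987) in using K-convexity to pass from width to volume. To handle asymmetric bodies, it uses a weighted form of the entropy sumset inequalities studied by Madiman & Kontoyiannis (2018).

## 3. Main Results

### 3.1. Preliminaries

**Assumption 3.1.** The domain $\mathcal W\subset\mathbb R^d$ is compact and convex, contains the origin, has nonempty interior, and has diameter $D$.

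The conditions on the origin and the interior can be arranged by translating and passing to the affine hull.

**Assumption 3.2.** Each $f_t$ is convex and nonnegative on $\mathcal W$. At each point, the learner can obtain a subgradient of Euclidean norm at most $G$.

We write $g_t$ for the subgradient at $w_t$, and $[x]_+=\max\{x,0\}$. The letters $c,C$ denote positive universal constants, and $Z$ is a standard Gaussian vector. Since $2\omega=\mathbb E\max_{u,v\in\mathcal W}\langle Z,u-v\rangle$, we have $D/\sqrt{2\pi}\le\omega\le D\sqrt d/2$. This gives the stated range of $q$.

### 3.2. Multi-Scale Consensus for Non-smooth Functions

**Parameter Setting.** Let

$$\kappa=\sqrt{6\ln q},\quad \rho=\frac{D^2}{\omega},\quad \tau=\frac D{\sqrt d},\quad \gamma_j=\frac{2^{1-j}\tau}{q^2},\quad A=2\cdot10^5\kappa,\quad J_t=1+\lceil2\log_2t\rceil.$$

Note that $\kappa\ge2$ and $\gamma_1=\rho e^{-\kappa^2/2}=\omega/(qd)$.

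**Our Approach.** For a vector $\theta$ and a convex penalty $P$, define

$$\Phi_0(\theta;P)=\mathbb E\max_{v\in\mathcal W}\Big\{\langle\theta+Z,v\rangle-\frac{\|v\|^2}{2\rho}-P(v)\Big\},\tag{2}$$

$$\Phi_j(\theta;P)=\gamma_j\ln\mathbb E\exp\Big(\frac{\langle\theta,\tau Z\rangle-P(\tau Z)}{\gamma_j}\Big),\qquad j\ge1.\tag{3}$$

The gradient of $\Phi_0$ in $\theta$ is the expected maximizer, so it lies in $\mathcal W$. The gradient of $\Phi_j$ is the mean of the log-concave density

$$\pi_j(v)\propto\exp\Big(\frac{\langle\theta,v\rangle-P(v)}{\gamma_j}-\frac{\|v\|^2}{2\tau^2}\Big).$$

MSC divides the cumulative gradient among these levels so as to minimize the total potential. At the minimum, all levels have the same mean, and MSC plays it.

Call level $j\ge1$ *wide* in a unit direction $e$ if $\langle e,v\rangle$ has standard deviation above $160\gamma_j$ under $\pi_j$. Otherwise call it *narrow*. A narrow level can absorb a gradient in direction $e$ at a cost proportional to $\gamma_j$. A wide level loses potential proportional to $\gamma_j$ when penalized on one side of the mean. The first wide level therefore pays for the level just before it.

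**Algorithm 1** Multi-Scale Consensus (MSC)

Input: $\varepsilon\in(0,1]$. Start with $\theta=0$ and $P_j=0$ for all $j\ge0$. In round $t$:

1. Choose $\theta_0,\dots,\theta_{J_t}$ with sum $\theta$ to minimize $\sum_{j=0}^{J_t}\Phi_j(\theta_j;P_j)$.
2. Play $w_t=\nabla\Phi_0(\theta_0;P_0)$ and receive $g_t$. If $g_t=0$, end the round.
3. Set $e_t=g_t/\|g_t\|$, $\eta_t=\varepsilon\|g_t\|/(AG)$ and $b_t=A\eta_t^2$.
4. Let $j_t$ be the first level in $\{1,\dots,J_t\}$ that is wide in direction $e_t$ at $(\theta_j,P_j)$. If there is none, set $j_t=J_t+1$.
5. If $j_t\le J_t$, add $b_t\big([\langle e_t,v-w_t\rangle]_+-\gamma_{j_t}\big)$ to $P_{j_t}(v)$.
6. If $j_t=1$, also add $b_t[\langle e_t,v-w_t\rangle]_+$ to $P_0(v)$.
7. Replace $\theta$ by $\theta-\eta_te_t$.

**Theorem 3.3.** *Under Assumption 3.1, for any vectors with $\|g_t\|\le G$, any $T$ and any $u\in\mathcal W$, MSC satisfies*

$$\sum_{t=1}^T\langle g_t,w_t-u\rangle\le2\varepsilon\sum_{t=1}^T[\langle g_t,u-w_t\rangle]_++\frac{10^6\,G\kappa\omega}{\varepsilon}.\tag{4}$$

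*If Assumption 3.2 holds and $L^*_{1,T}\le L$, the choice $\varepsilon=\min\{1,\sqrt{G\bar\omega/L}\}$ gives*

$$\operatorname{Regret}([1,T])\le C\big(G\bar\omega+\sqrt{G\bar\omega L}\big).$$

**Remark.** On the Euclidean unit ball $\bar\omega\asymp\sqrt d$, and on the simplex $\bar\omega\asymp\ln d$. Both match the minimax factors found by Sakaue (2026). Since the simplex has $\omega\asymp\sqrt{\ln d}$, the factor $\sqrt{\ln q}$ cannot be dropped. In general $\omega\le C\omega_{\psi_1}$, so our domain factor exceeds his by at most $O(\sqrt{\ln q})$.

### 3.3. A Lower Bound for Every Domain

Let $\mathcal R(L)$ be the supremum over $T$ of the minimax expected regret on sequences that satisfy Assumption 3.2 and $L^*_{1,T}\le L$. The learner may randomize, know $T$ and $L$, and see the whole function after each round.

**Theorem 3.4.** *Under Assumption 3.1, for every $L\ge0$,*

$$c\left(\frac{G\omega}{\ln(2d)}+\sqrt{\frac{G\omega L}{\ln(2d)}}\right)\le\mathcal R(L)\le C\Big(G\bar\omega+\sqrt{G\bar\omega L}\Big).$$

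The upper bound is Theorem 3.3. Thus the coefficient of $\sqrt L$ is determined on each domain within a factor $O(\ln^{3/4}(2d))$. A standard matrix domain separates this rate from the earlier one.

**Corollary 3.5.** *Let $\mathcal W$ be the unit trace-norm ball of $n\times n$ matrices, with $n\ge2$ and $G=1$ in the Frobenius norm. Then $\omega_{\psi_1}\ge cn$, whereas*

$$c\big(\sqrt n+n^{1/4}\sqrt L\big)\le\mathcal R(L)\le C\big(\sqrt{n\ln n}+(n\ln n)^{1/4}\sqrt L\big).$$

**Remark.** The improvement carries over to online inverse optimization, by the reduction used in Sakaue (2026). The learner recommends an action $\hat x_t$ maximizing $\langle w_t,\cdot\rangle$ over a set of diameter at most $G$. It then sees an action $x_t$ maximizing an unknown utility $\langle u,\cdot\rangle$. For $g_t=\hat x_t-x_t$, we have $\langle g_t,w_t-u\rangle\ge\langle u,x_t-\hat x_t\rangle\ge0$. Hence (4) bounds the total lost utility by $O(G\bar\omega)$.

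### 3.4. From Static to Adaptive Regret

**Surrogate Loss.** Let $B=GD$. From one value and one subgradient, form the truncated model (Asi & Duchi, 2019)

$$c_t=\min\{f_t(w_t),B\},\qquad \hat f_t(v)=[c_t+\langle g_t,v-w_t\rangle]_+.$$

All experts are run on $\hat f_t$.

**Construction of Problem-dependent Intervals.** As in Yang et al. (2024), the learner's own loss serves as the clock. An *epoch* ends as soon as the sum of its $c_t$ reaches $B$. A *block* is a set of epochs $I=\{i2^k,\dots,(i+1)2^k-1\}$ with $i\ge1$ and $k\ge0$.

**Algorithm 2** Adaptive MSC (AMSC)

1. When a block $I$ begins, create two experts that stay active until it ends. One runs MSC with $\varepsilon=\min\{1,\sqrt{G\bar\omega/(B|I|)}\}$. The other runs scale-free online gradient descent (SOGD).
2. Give each new expert $E$ the weight $x_E=1$ and the rate $\beta_E=\min\{1/2,\sqrt{\ln(4\max I)/|I|}\}$.
3. In round $t$, play the average $w_t$ of the active experts' decisions $w_{t,E}$, weighted by $\beta_Ex_E$.
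4. For each active expert, set $z_{t,E}=(c_t-\hat f_t(w_{t,E}))/(2B)$, multiply $x_E$ by $1+\beta_Ez_{t,E}$, and pass $\hat f_t$ to the expert.

**Theorem 3.6.** *Under Assumptions 3.1 and 3.2, on every interval $[r,s]$, AMSC satisfies*

$$\operatorname{Regret}([r,s])\le C\Big(\Lambda_s+\sqrt{\Lambda_sL^*_{r,s}}\Big),\qquad \Lambda_s=G\bar\omega+GD\ln\Big(2+\frac{L^*_{1,s}}{GD}\Big).$$

*If $\|g_t\|^2\le2Hf_t(w_t)$ for all $t$, the same bound holds with $HD^2$ in place of $G\bar\omega$. In all cases, the regret is also at most $CGD\sqrt{(s-r+1)\ln(2s)}$.*

**Remark.** The gradient condition holds for $H$-smooth functions that are nonnegative on $\mathbb R^d$. AMSC does not need to know $H$, the horizon, or any comparator loss.

## 4. Conclusion

Small-loss adaptive regret is attainable without smoothness, and on every domain its cost is the Gaussian width, up to logarithmic factors. We do not know whether the factor $\ln(2d)$ in the lower bound can be removed. We have analyzed MSC with exact expectations and exact minimization, and we make no claim about its running time. We have not tried to optimize the constants.

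## References

Abernethy, J., Jung, Y. H., Lee, C., McMillan, A., and Tewari, A. Online learning via the differential privacy lens. *NeurIPS*, 2019.

Abernethy, J., Lee, C., Sinha, A., and Tewari, A. Online linear optimization via smoothing. *COLT*, 2014.

Asi, H. and Duchi, J. C. Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. *SIAM Journal on Optimization*, 2019.

Daniely, A., Gonen, A., and Shalev-Shwartz, S. Strongly adaptive online learning. *ICML*, 2015.

Gupta et al. Work on online inverse optimization, 2026. Cited as reported in Sakaue (2026).

Hazan, E. and Seshadhri, C. Efficient learning algorithms for changing environments. *ICML*, 2009.

Liu, A., Paes Leme, R., and Schneider, J. Optimal contextual pricing and extensions. *SODA*, 2021.

Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

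Madiman, M. and Kontoyiannis, I. Entropy bounds on abelian groups and the Ruzsa divergence. *IEEE Transactions on Information Theory*, 2018.

Mayo, J. J. Minimax-optimal small-loss bounds for online linear optimisation on $\ell_p$ balls. arXiv:2610.36097, 2026.

Milman, V. D. and Pisier, G. Gaussian processes and mixed volumes. *Annals of Probability*, 1987.

Orabona, F. A modern introduction to online learning. arXiv:1912.13213, 2019.

Paes Leme, R., Podimata, C., and Schneider, J. Corruption-robust contextual search through density updates. *COLT*, 2022.

Pisier, G. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

Sakaue, S. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.

Srebro, N., Sridharan, K., and Tewari, A. Smoothness, low-noise and fast rates. *NIPS*, 2010.

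Talwar, K., Thakurta, A., and Zhang, L. Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry. arXiv:1411.5417, 2014.

Xie, Y.-F., Wang, S., Zhao, P., and Zhou, Z.-H. Online learning with gradient-variation interval regret. arXiv:2606.03831, 2026.

Yang, W., Jiang, W., Wang, Y., Yang, P., Hu, Y., and Zhang, L. Small-loss adaptive regret for online convex optimization. *ICML*, 2024.

Zhang, L., Liu, T.-Y., and Zhou, Z.-H. Adaptive regret of convex and smooth functions. *ICML*, 2019.

Zhao, P., Xie, Y.-F., Zhang, L., and Zhou, Z.-H. Efficient methods for non-stationary online learning. *NeurIPS*, 2022.

## A. Multi-Scale Consensus

### A.1. Proof of Theorem 3.3

We use two one-step estimates, proved in A.2 and A.3. In both, $P$ is a finite convex function that is bounded below, $e$ is a unit vector, $0<\eta\le1/A$, and $b=A\eta^2\le\eta$. We write $p(v)=[\langle e,v-w\rangle]_+$.

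**Lemma A.1.** *Let $j\ge1$ and $w=\nabla\Phi_j(\theta;P)$.*

*(a) If level $j$ is narrow in direction $e$, then $\Phi_j(\theta-\eta e;P)\le\Phi_j(\theta;P)-\eta\langle e,w\rangle+b\gamma_j/2$.*

*(b) If it is wide, then $\Phi_j(\theta;P+b(p-\gamma_j))\le\Phi_j(\theta;P)-b\gamma_j$.*

**Lemma A.2.** *If $w=\nabla\Phi_0(\theta;P)$, then $\Phi_0(\theta-\eta e;P+bp)\le\Phi_0(\theta;P)-\eta\langle e,w\rangle+b\gamma_1$.*

**The algorithm is well defined.** For $j\ge1$ and any $u\in\mathbb R^d$, the Gibbs variational inequality gives

$$\Phi_j(\theta;P)\ge\langle\theta,u\rangle-\mathbb EP(u+\gamma_jZ)-\gamma_j\operatorname{KL}\big(N(u,\gamma_j^2I)\,\|\,N(0,\tau^2I)\big).\tag{5}$$

Taking $u=\theta/\|\theta\|$ shows that $\Phi_j\to\infty$ as $\|\theta\|\to\infty$. Also $\Phi_0\ge-P(0)$. Hence the minimum in Step 1 is attained, and we call it $\Psi_t$. The potentials are differentiable, so at the minimizer

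$$\nabla\Phi_j(\theta_j;P_j)=w_t\qquad\text{for all }0\le j\le J_t.$$

**Upper bound on the potential.** We claim that

$$\Psi_{t+1}\le\Psi_t-\frac{\varepsilon}{AG}\langle g_t,w_t\rangle+\frac{\gamma_1}{2t^2}.\tag{6}$$

It suffices to exhibit one feasible split for round $t+1$. Give each new level the vector $0$, which contributes $\Phi_j(0;0)=0$. If $g_t=0$, keep the other vectors. Otherwise subtract $\eta_te_t=\varepsilon g_t/(AG)$ from $\theta_{j_t-1}$ and keep the rest. Apart from the term $-\eta_t\langle e_t,w_t\rangle$, the total potential changes as follows.

- If $j_t=1$, Lemmas A.2 and A.1(b) bound the change by $b_t\gamma_1-b_t\gamma_1=0$.
- If $2\le j_t\le J_t$, level $j_t-1$ is narrow. Lemma A.1 bounds the change by $b_t\gamma_{j_t-1}/2-b_t\gamma_{j_t}=0$.
- If $j_t=J_t+1$, level $J_t$ is narrow. The change is at most $b_t\gamma_{J_t}/2\le\gamma_1/(2t^2)$.

This proves (6). Since $\Psi_1\le\omega$ and $\gamma_1\le\omega/2$,

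$$\Psi_{T+1}\le\frac32\omega-\frac{\varepsilon}{AG}\sum_{t=1}^T\langle g_t,w_t\rangle.\tag{7}$$

**Lower bound on the potential.** Fix $u\in\mathcal W$. Choosing $v=u$ in (2) gives

$$\Phi_0(\theta;P)\ge\langle\theta,u\rangle-P(u)-\omega/2.$$

Since $\gamma_j\le\tau$ and $\|u\|^2\le d\tau^2$, the divergence in (5) is at most $d\big(\tfrac12+\ln(\tau/\gamma_j)\big)$. Moreover, for $q\ge2$,

$$\sum_{j\ge1}\gamma_jd\Big(\frac12+\ln\frac\tau{\gamma_j}\Big)=\frac\omega q\,(1+4\ln q+2\ln2)\le3\omega.$$

Next,

$$\mathbb E[\langle e_t,u+\gamma_jZ-w_t\rangle]_+-\gamma_j\le[\langle e_t,u-w_t\rangle]_+.$$

So each penalty added in round $t$ lowers these bounds by at most

$$b_t[\langle e_t,u-w_t\rangle]_+\le\frac{\varepsilon^2}{AG}[\langle g_t,u-w_t\rangle]_+.$$

At most two penalties are added per round. Summing the bounds over all levels, we obtain

$$\Psi_{T+1}\ge-\frac{\varepsilon}{AG}\sum_{t=1}^T\langle g_t,u\rangle-\frac{2\varepsilon^2}{AG}\sum_{t=1}^T[\langle g_t,u-w_t\rangle]_+-\frac72\omega.\tag{8}$$

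Combining (7) and (8) gives (4), because $5A=10^6\kappa$. Finally, under Assumption 3.2,

$$\langle g_t,u-w_t\rangle\le f_t(u)-f_t(w_t)\le f_t(u).$$

Hence the left side of (4) bounds the regret against $u$, and the sum on the right is at most $\sum_tf_t(u)$. The second claim follows. ∎

### A.2. Proof of Lemma A.1

Let $X=\langle e,v-w\rangle$ with $v\sim\pi_j$. Write $\gamma=\gamma_j$, and let $\sigma$ be the standard deviation of $X$. The variable $X$ is centered and log-concave, so it has the following properties (Lovász & Vempala, 2007, Section 5):

- its density is at most $1/\sigma$;
- $\Pr(X\ge0)\ge\exp(-1)$;
- $\Pr(|X|>x\sigma)\le\exp(1-x)$ for $x\ge0$.

(a) The tail bound gives $\mathbb E|X|^k\le3\,k!\,\sigma^k$. Therefore $\mathbb E\exp(\lambda X)\le1+6\lambda^2\sigma^2$ whenever $|\lambda|\sigma\le1/2$. We may take $\lambda=-\eta/\gamma$, since $\sigma\le160\gamma$ and $\eta\le1/320$. Thus

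$$\Phi_j(\theta-\eta e;P)-\Phi_j(\theta;P)+\eta\langle e,w\rangle=\gamma\ln\mathbb E\exp(-\eta X/\gamma)\le6\cdot160^2\eta^2\gamma\le b\gamma/2.$$

(b) Since $\sigma>160\gamma$, we have $\Pr(X\ge16\gamma)\ge\exp(-1)-1/10\ge1/4$. Using $16b\le1$,

$$\mathbb E\exp(-b[X]_+/\gamma)\le1-\tfrac14\big(1-\exp(-16b)\big)\le1-2b.$$

The potential changes by $b\gamma+\gamma\ln\mathbb E\exp(-b[X]_+/\gamma)\le-b\gamma$. ∎

### A.3. Proof of Lemma A.2

Let

$$\phi(y)=\max_{v\in\mathcal W}\{\langle y,v\rangle-\|v\|^2/(2\rho)-P(v)\},$$

and let $\phi^+$ be the same function with penalty $P+bp$. By strong concavity of the objective, $\nabla\phi$ is $\rho$-Lipschitz. Put

$$X(z)=\langle e,\nabla\phi(\theta+z)-w\rangle.$$

Then $\mathbb EX(Z)=0$, and $a\mapsto X(z-ae)$ is nonincreasing because $\phi$ is convex.

For $\alpha\in[\eta,\eta+b]$ and real $x$, we have $\eta x+b[x]_+\ge\alpha x$. Applying this with $x=\langle e,v-w\rangle$ gives

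$$\begin{aligned}\phi^+(\theta+z-\eta e)+\eta\langle e,w\rangle&\le\phi(\theta+z-\alpha e)+\alpha\langle e,w\rangle\\&=\phi(\theta+z)-\int_0^\alpha X(z-ae)\,da.\end{aligned}$$

By monotonicity, for each $z$ we can choose $\alpha$ so that

$$\int_\eta^\alpha X(z-ae)\,da=\int_\eta^{\eta+b}[X(z-ae)]_+\,da.$$

Define $m_\pm(a)=\mathbb E[\pm X(Z-ae)]_+$. Taking expectations,

$$\begin{aligned}&\Phi_0(\theta-\eta e;P+bp)-\Phi_0(\theta;P)+\eta\langle e,w\rangle\\&\qquad\le\int_0^\eta(m_--m_+)\,da-\int_\eta^{\eta+b}m_+\,da.\end{aligned}\tag{9}$$

We next show that $\ln(m_\pm+\gamma_1)$ is $2\kappa$-Lipschitz. Let $\zeta\sim N(0,1)$. Gaussian integration by parts gives

$$\mathbb E[|\zeta|-\kappa]_+\le\mathbb E\,|\zeta|\,[|\zeta|-\kappa]_+=\Pr(|\zeta|>\kappa)\le\exp(-\kappa^2/2)=\gamma_1/\rho.$$

Let $F\ge0$ be $\rho$-Lipschitz on $\mathbb R$. Then $F(x)\le\mathbb EF(\zeta)+2\rho|x|$ for $|x|\ge1$. Splitting $|\zeta|\le\kappa+[|\zeta|-\kappa]_+$, we get

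$$\mathbb E\,|\zeta|F(\zeta)\le(\kappa+1)\,\mathbb EF(\zeta)+2\gamma_1\le2\kappa\big(\mathbb EF(\zeta)+\gamma_1\big).$$

Now $m_\pm'(a)=-\mathbb E\,\langle e,Z\rangle[\pm X(Z-ae)]_+$. Condition on the component of $Z$ orthogonal to $e$ and apply the last inequality. This yields $|m_\pm'|\le2\kappa(m_\pm+\gamma_1)$, as required.

Set $\mu=m_+(0)+\gamma_1=m_-(0)+\gamma_1$. For $0\le a\le1/(2\kappa)$, it follows that

$$m_-(a)-m_+(a)\le2\mu\sinh(2\kappa a)\le5\kappa a\mu,\qquad m_+(a)\ge\mu/3-\gamma_1.$$

Since $\eta+b\le2/A\le1/(2\kappa)$, the right side of (9) is at most

$$\tfrac52\kappa\eta^2\mu-b\mu/3+b\gamma_1\le b\gamma_1.\qquad\blacksquare$$

## B. The Lower Bound

### B.1. Proof of Theorem 3.4

A *splitting scheme* consists of a random point $U\in\mathcal W$, fixed unit vectors $e_1,\dots,e_m$ with $m\le d$, and a filtration $\mathcal F_1\subset\dots\subset\mathcal F_{m+1}$, such that

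$$\langle e_i,U\rangle=y_i+\sigma_i\delta_i.$$

Here $y_i$ and $\delta_i\ge0$ are $\mathcal F_i$-measurable. The sign $\sigma_i$ is $\mathcal F_{i+1}$-measurable and is uniform given $\mathcal F_i$.

The *value* of the scheme is $\mathbb E\sum_i\delta_i$, and $V$ denotes the supremum of all values. We always have $\delta_i\le D/2$, and the endpoints of a diameter give a one-stage scheme. So $D/2\le V\le dD/2$.

The theorem follows from the next two lemmas.

**Lemma B.1.** $\mathcal R(L)\ge c\,(GV+\sqrt{GVL})$.

**Lemma B.2.** $V\ge c\,\omega/\ln(2d)$.

### B.2. Proof of Lemma B.1

Take a scheme of value at least $3V/4$. Let $\nu$ be the first $i$ with $\delta_1+\dots+\delta_i>2V$, or $m$ if there is none. By Markov's inequality, the threshold is crossed with probability at most $1/2$. Conditionally on its first crossing at a given stage, the later stages form a scheme, which has value at most $V$. Hence

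$$\mathbb E\sum_{i\le\nu}\delta_i\ge V/4,\qquad\sum_{i\le\nu}\delta_i\le3V.$$

Let $n$ be the largest odd integer at most $1+L/(3GV)$. At stage $i\le\nu$, use fresh randomness to draw $\xi_{i,1},\dots,\xi_{i,n}$ uniformly among the sign vectors with majority $\sigma_i$. Present the $n$ losses

$$w\mapsto G\,|\langle e_i,w\rangle-y_i-\xi_{i,l}\delta_i|,\qquad l=1,\dots,n.$$

Pad the sequence with zero losses to length $mn$.

Given $\mathcal F_i$ and the earlier losses, these $n$ signs are independent and uniform. So any learner pays at least $G\delta_i$ per round in conditional expectation. During the stage, the point $U$ pays

$$G\delta_i\Big(n-\Big|\sum_l\xi_{i,l}\Big|\Big)\le G\delta_i(n-1).$$

Thus $L^*_{1,mn}\le3GV(n-1)\le L$ almost surely. By Khintchine's inequality, the expected regret is at least $(GV/4)\sqrt{n/3}$. The lemma follows because $n\ge\frac13\big(1+L/(3GV)\big)$. ∎

### B.3. Proof of Lemma B.2

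We use the following form of the K-convexity bound (Pisier, 1989, Theorem 2.5, combined with John's theorem).

**Lemma B.3.** *Let $\|\cdot\|_\circ$ be any norm on $\mathbb R^d$, let $F:\mathbb R^d\to\mathbb R^d$ be bounded and measurable, and let $M=\mathbb E[F(Z)Z^\top]$. Then*

$$\mathbb E\|MZ\|_\circ^2\le K^2\,\mathbb E\|F(Z)\|_\circ^2,\qquad K=C\ln(2d).$$

**A Gaussian inside the difference body.** Take the norm with unit ball $\mathcal W-\mathcal W$, and let $F(z)$ maximize $\langle z,\cdot\rangle$ over that ball. Then $\operatorname{tr}M=2\omega$. By Lemma B.3 and Markov's inequality, $Y=MZ/(2K)$ lies in $\mathcal W-\mathcal W$ with probability at least $3/4$.

Use the left singular vectors of $M$ as coordinates. Then the $Y_i$ are independent Gaussians. Let $s_1\ge\dots\ge s_m>0$ be their nonzero standard deviations, and set $s_{m+1}=0$. The singular values of $M$ sum to at least its trace, so

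$$S:=\sum_{i\le m}s_i\ge\omega/K.$$

Let $\xi$ have the law of $Y$ conditioned on $Y\in\mathcal W-\mathcal W$.

**Weighted entropy.** Call a bounded random vector $X$ *regular* if $X_{\le m}=(X_1,\dots,X_m)$ has a bounded density. With $h$ denoting differential entropy, define

$$\mathcal H(X)=\sum_{i\le m}s_i\,h(X_i\mid X_{<i})=\sum_{j\le m}(s_j-s_{j+1})\,h(X_{\le j}).$$

All these entropies are finite, and $\mathcal H(2X)=\mathcal H(X)+S\ln2$. The density of $\xi_{\le j}$ is at most

$$\tfrac43\prod_{i\le j}(\sqrt{2\pi}\,s_i)^{-1}\le\prod_{i\le j}s_i^{-1}.$$

Therefore $\mathcal H(\xi)\ge\sum_is_i\ln s_i$.

Let $\mathcal H^*$ be the supremum of $\mathcal H$ over regular $\mathcal W$-valued vectors. It is finite, since $\mathcal W$ is bounded and has nonempty interior. Write $\xi=U'-U''$, with $U',U''\in\mathcal W$ chosen measurably from $\xi$. Let $X\in\mathcal W$ be regular and independent of $\xi$. Restricting every vector to its first $j$ coordinates,

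$$\begin{aligned}h(\xi)+h(X)&=h(\xi,\,U''+X)\\&=h(U'+X,\,U''+X)\\&\le h(U'+X)+h(U''+X).\end{aligned}$$

The first equality holds because $U''$ is fixed once the full vector $\xi$ is known, if $j=d$. For $j<d$, it becomes the inequality "$\le$", since conditioning on the full vector can only reduce the entropy of $U''+X$. The second equality is a linear change of variables with determinant one. In either case, the first expression is at most the last.

The vectors $(U'+X)/2$ and $(U''+X)/2$ are regular and lie in $\mathcal W$. Summing with the weights $s_j-s_{j+1}\ge0$ gives

$$\mathcal H(\xi)+\mathcal H(X)\le2\mathcal H^*+S\ln4.$$

Taking the supremum over $X$, we find $\mathcal H^*\ge\sum_is_i\ln(s_i/4)$. Choose a regular $X\in\mathcal W$ with $\mathcal H(X)\ge\sum_is_i\ln(s_i/5)$, and put $h_i=h(X_i\mid X_{<i})$. Jensen's inequality yields

$$\sum_i\exp(h_i)=S\sum_i\frac{s_i}S\exp(h_i-\ln s_i)\ge S/5.\tag{10}$$

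**The scheme.** Let $Q_i$ be the quantile function of $X_i$ given $X_{<i}$. Then $X_i=Q_i(p_i)$ for independent uniform variables $p_i\in(0,1)$. Put

$$\sigma_i=\operatorname{sign}(p_i-\tfrac12),\qquad\bar p_i=p_i\bmod\tfrac12.$$

Let $\mathcal F_i$ be generated by $(p_{<i},\bar p_i)$, and $\mathcal F_{m+1}$ by all the $p_i$. Given $\mathcal F_i$, the coordinate $X_i$ equals $Q_i(\bar p_i)$ or $Q_i(\bar p_i+\frac12)$, according to the uniform sign $\sigma_i$. This is a splitting scheme with $U=X$ and

$$\delta_i=\tfrac12\big(Q_i(\bar p_i+\tfrac12)-Q_i(\bar p_i)\big),\qquad\mathbb E\delta_i=\mathbb E\,|X_i-Q_i(\tfrac12)|.$$

The Laplace law maximizes entropy for a given first absolute moment. Hence

$$h_i\le h\big(X_i-Q_i(\tfrac12)\big)\le\ln(6\,\mathbb E\delta_i).$$

By (10), the scheme has value at least $S/30\ge\omega/(30K)$. ∎

### B.4. Proof of Corollary 3.5

Here $d=n^2$ and $D=2$. The width $\omega$ is the expected operator norm of a Gaussian matrix, so $\omega\asymp\sqrt n$. Theorem 3.3 gives the upper bound.

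Every matrix with entries $\pm n^{-3/2}$ has Frobenius norm $n^{-1/2}$, and hence trace norm at most one. Independent uniform signs therefore give a splitting scheme of value $\sqrt n$. Lemma B.1 gives the lower bound.

Finally, let $x,y\sim N(0,I_n)$ be independent. For a matrix $N$ with singular values $a_i$ satisfying $\sum_ia_i^2=1$, and for $|\lambda|<1$,

$$\mathbb E\exp(\lambda\langle N,xy^\top\rangle)=\prod_i(1-\lambda^2a_i^2)^{-1/2}\le(1-\lambda^2)^{-1/2}.$$

So a constant multiple of $xy^\top$ is admissible in the definition of $\omega_{\psi_1}$. Consequently $\omega_{\psi_1}\ge c\,\mathbb E\|x\|\|y\|\ge c'n$. ∎

## C. Adaptive Regret

### C.1. Proof of Theorem 3.6

**Surrogate losses.** The function $\hat f_t$ is convex and $\|g_t\|$-Lipschitz, and $0\le\hat f_t\le\min\{f_t,2B\}$ on $\mathcal W$. Also,

$$f_t(w_t)-f_t(u)\le c_t-\hat f_t(u)\qquad\text{for all }u\in\mathcal W.$$

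If $c_t=f_t(w_t)$, this follows from $\hat f_t\le f_t$. If $c_t=B$, the truncation is inactive and the right side equals $\langle g_t,w_t-u\rangle$.

It therefore suffices to bound $\hat R=\sum_{t=r}^s(c_t-\hat f_t(u))$, where $u$ is the best decision on $[r,s]$. Each epoch has $\sum c_t\le2B$, and each completed epoch has $\sum c_t\ge B$. Let $m$ be the epoch containing $s$.

**Meta-regret.** By convexity, $\sum_E\beta_Ex_Ez_{t,E}\le0$ over the active experts. So the total weight, including the frozen weights of expired experts, never exceeds the number of experts created. Through epoch $k$, that number is at most $4k$.

Fix a completed block $I$ with $\max I\le m$ and one of its experts $E$. Write $\lambda=\ln(4\max I)$, and let sums run over the rounds of $I$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$,

$$\beta_E\sum z_{t,E}-\beta_E^2\sum z_{t,E}^2\le\lambda.$$

We have $\sum[z_{t,E}]_+\le\sum c_t/(2B)\le|I|$. If $\sum z_{t,E}\ge0$, it follows that $\sum z_{t,E}^2\le\sum|z_{t,E}|\le2|I|$. Thus, in all cases,

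$$\sum\big(c_t-\hat f_t(w_{t,E})\big)\le2B\min\Big\{|I|,\ \frac\lambda{\beta_E}+2\beta_E|I|\Big\}\le6B\sqrt{|I|\ln(4m)}.\tag{11}$$

**Regret on a block.** Let $\Lambda=G\bar\omega$ and $\Lambda'=\Lambda+B\ln(4m)$. We claim that

$$\sum\big(c_t-\hat f_t(u)\big)\le C\sqrt{B|I|\Lambda'}.\tag{12}$$

The left side is at most $2B|I|-\sum\hat f_t(u)$. So the claim is immediate if $\Lambda\ge B|I|$ or $\sum\hat f_t(u)\ge2B|I|$. Otherwise, (4) bounds the regret of the MSC expert by

$$4\varepsilon B|I|+C\Lambda/\varepsilon\le C\sqrt{B|I|\Lambda}.$$

Adding (11) gives (12).

The SOGD expert has regret at most $CD\sqrt{\sum\|g_t\|^2}$ (Orabona, 2019, Section 4.2). Under the gradient condition of the theorem, $\|g_t\|^2\le(2H+G/D)\,c_t$. In that case (12) also holds with $\Lambda=HD^2$. The next two steps apply to either choice of $\Lambda$.

**Regret on an interval.** The epochs containing $r$ and $s$ contribute at most $4B$. The $n$ epochs strictly between them split into maximal dyadic blocks, with at most two blocks of each size. Summing (12) as a geometric series gives

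$$\hat R\le4B+C\sqrt{nB\Lambda'}.$$

Also $nB\le\sum_{t=r}^sc_t\le\hat R+L^*_{r,s}$. Solving for $\hat R$,

$$\hat R\le C\Big(\Lambda'+\sqrt{\Lambda'L^*_{r,s}}\Big).\tag{13}$$

**The number of epochs.** Applying (13) to $[1,s]$ yields

$$(m-1)B\le\sum_{t\le s}c_t\le2L^*_{1,s}+C\big(\Lambda+B\ln(4m)\big).$$

Hence $m\le C(1+\Lambda/B)(2+L^*_{1,s}/B)$, and so

$$\Lambda'\le C\big(\Lambda+B\ln(2+L^*_{1,s}/B)\big).$$

Substituting into (13) proves the first two claims.

**The worst case.** We have $m\le s$ and $n\le s-r+1$, and the decomposition uses at most $2\log_2(2s)$ blocks. The bounds (11) sum to at most $CB\sqrt{n\ln(4m)}$. By the Cauchy–Schwarz inequality, the regrets of the SOGD experts sum to at most $CB\sqrt{(s-r+1)\ln(2s)}$. Adding the $4B$ from the end epochs proves the last claim. ∎
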